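\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\operatorname{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Kol}{\operatorname{Kol}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cX}{\mathcal X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dsum}{\sideset{}{^*}\sum}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The general linear hypothesis testing problem for multivariate functional data: the exact range of the chi-squared-type mixture approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

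\begin{document}
\maketitle

\begin{abstract}
Multivariate functional data (MFD) increasingly involve many components, many groups and weakly correlated time points. For the general linear hypothesis testing (GLHT) problem, the integrated pointwise Lawley--Hotelling statistic is known to converge to a chi-squared-type mixture when the dimension, the number of groups and the covariance functions are fixed. We let all of these vary with the sample size, and we allow arbitrarily unbalanced groups, provided that the dimension $p$ is small relative to each group size. Under moment and nondegeneracy conditions, the mixture approximation is shown to be valid if and only if an explicit ratio tends to zero. For boundedly many groups of comparable size the criterion is $p^2d_n=o(n^2)$, where $d_n$ is the effective dimension of the mixture. At the boundary the null distribution is a shifted noncentral mixture, whose noncentrality is created by skewness. Beyond the boundary the size tends to one. We also construct a cross-fitted statistic for which the original mixture is valid with no restriction on that ratio. A sign-flip calibration gives it asymptotically exact size, and its asymptotic power is derived.
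\end{abstract}

\section{Introduction}

Modern instruments record many signals per subject on fine time grids. In the resulting multivariate functional data (MFD), the number of components need not be negligible, and values at different times may be only weakly correlated. Both features affect the accuracy of tests on mean functions. Our motivation comes from the simulations of \citet{zhu2023}. With six components and groups of sizes 7, 12 and 12, a global test with a chi-squared calibration had empirical sizes above 15\% at the nominal 5\% level, and an adjustment coefficient was introduced to compensate. It is natural to ask exactly when the underlying limit theorem is valid, and what replaces it otherwise.

To state the problem, consider $k$ independent samples of $p$-dimensional processes on $\cT=[0,1]$. The $i$-th sample $y_{i1}(t),\ldots,y_{in_i}(t)$ is i.i.d., with mean function $\eta_i(t)$ and covariance function $\Gamma_i(s,t)$. Put $M(t)=[\eta_1(t),\ldots,\eta_k(t)]^\top$. For a known $q\times k$ matrix $G$ of rank $q$, the general linear hypothesis testing (GLHT) problem is
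\begin{equation}\label{H0}
H_0:\ GM(t)=0\ \text{ for all }t\in\cT\qquad\text{vs.}\qquad H_1:\ H_0\text{ is false}.
\end{equation}
It includes one-way multivariate analysis of variance for functional data (FMANOVA) and contrast analysis.

For $p=1$, \citet{zhang2014} integrated the pointwise $F$-statistic. For $p>1$, \citet{gorecki2017} proposed FMANOVA tests, \citet{qiu2021} integrated the pointwise two-sample Hotelling statistic, and \citet{zzc2024} treated heteroscedastic FMANOVA. The work closest to ours is \citet{zhu2023}, who introduced an integrated statistic $T_n$ for \eqref{H0}. Theorem 1 of that paper gives a $\chi^2$-type mixture limit for the version of $T_n$ with known covariances, and uniform consistency of the covariance estimator is used to pass to $T_n$. There $p$, $k$ and the distributions are fixed, and the group sizes are proportional. Subsequently, \citet{munko2024} developed multiple comparison procedures, and \citet{zhu2025} proposed Wishart approximations for different statistics.

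When $p=1$ and the curves are step functions, $T_n$ is of the same type as the scale-invariant high-dimensional statistic of \citet{srivastava2008}. In that setting, \citet{feng2015} showed that estimating the variances creates a bias which matters at dimensions of order $n^2$. \citet{park2013} and \citet{fengsun2015} used leave-out variance estimators to avoid this bias. These papers impose weak correlation, so that the limit is normal. \citet{wang2022} allow arbitrary covariances, but for a statistic that is not studentized. At a single time point, Hotelling's statistic with i.i.d.\ entries and growing $p$ is studied by \citet{pan2011} and \citet{li2026}. We know of no result that combines a growing studentizing matrix with arbitrary dependence in time.

This paper makes three contributions. Firstly, we prove a nonasymptotic expansion of the feasible statistic $T_n$, with a constant free of $k$, $q$, $p$, $G$, the group sizes and the covariance functions. Secondly, we deduce a necessary and sufficient condition for the mixture approximation of \citet{zhu2023}, and we describe $T_n$ when the condition fails. In particular, the limit under $H_0$ can be noncentral. Thirdly, we give a modified test for which the condition is not needed, and we find its asymptotic size and power.

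Section~\ref{sec:main} states these results, Section~\ref{sec:ex} applies them to three examples, and Section~\ref{sec:conc} discusses their limitations. All proofs are in the Appendix.

\section{Main Results}\label{sec:main}

\subsection{Test Statistic}

Let $n=\sum_in_i$ and $n_{\min}=\min_in_i\ge2$. The quantities $k,q,p,G$ and the laws of the jointly measurable processes $y_{ij}$ may all depend on $n$. Put $D=\operatorname{diag}(1/n_1,\ldots,1/n_k)$ and
\[
\widetilde G=(GDG^\top)^{-1/2}G=(g_1,\ldots,g_k),\qquad H=\widetilde G^\top\widetilde G=(h_{ij}).
\]
Groups with $g_i=0$ play no role and are discarded. Let $\widehat M(t)$ and $\widehat\Gamma_i(s,t)$ be the usual unbiased estimators, and set
\[
\Omega_n(t)=\sum_{i=1}^k h_{ii}\Gamma_i(t,t)/n_i,\qquad
\widehat\Omega_n(t)=\sum_{i=1}^k h_{ii}\widehat\Gamma_i(t,t)/n_i .
\]
We assume that $\Omega_n(t)$ is positive definite. Here and below, a null set of times may be ignored. The statistic of \citet{zhu2023} is
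\[
T_n=\int_\cT T_n(t)\,dt,\qquad T_n(t)=\tr\big[\widehat M(t)^\top H\widehat M(t)\,\widehat\Omega_n^{-1}(t)\big],
\]
with $T_n(t)=\infty$ if $\widehat\Omega_n(t)$ is singular.

\subsection{Asymptotic Null Distribution}

We write $|\cdot|$ and $\ip\cdot\cdot$ for the Euclidean norm and inner product of vectors, matrices and tensors, and $\|\cdot\|_\op$ for the operator norm. For functions of $t$, put $\ip fg_\HS=\int_\cT\ip{f(t)}{g(t)}dt$, with norm $\|\cdot\|_\HS$. For a random $F$, put $\|F\|_r=(\E|F|^r)^{1/r}$. Define
\[
\Gamma_i^*(s,t)=\Omega_n^{-1/2}(s)\Gamma_i(s,t)\Omega_n^{-1/2}(t)/n_i,\qquad
\Sigma(s,t)=\sum_{i=1}^k g_ig_i^\top\otimes\Gamma_i^*(s,t).
\]
The integral operator $\Sigma$ has trace $p$. Let $\lambda_1,\lambda_2,\ldots$ be its eigenvalues, let $\sigma_n^2=\tr(\Sigma^2)$, and let $\cZ$ be a centered Gaussian element with covariance $\Sigma$. The mixture in Theorem 1 of \citet{zhu2023} is
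\[
T_0^*=\|\cZ\|_\HS^2\stackrel d=\sum_{r}\lambda_rA_r,\qquad A_1,A_2,\ldots\ \text{i.i.d. }\chi_1^2 .
\]
It has mean $p$ and variance $2\sigma_n^2$. Since its law changes with $n$, we measure accuracy by $\Kol(T,T')=\sup_x|\Pr(T\le x)-\Pr(T'\le x)|$.

For the subject $u=(i,j)$, put
\[
\xi_u(t)=\frac{h_{ii}^{1/2}}{n_i}\Omega_n^{-1/2}(t)[y_{ij}(t)-\eta_i(t)],\qquad e_u=\frac{g_i}{|g_i|},\qquad X_u(t)=\xi_u(t)e_u^\top .
\]
We identify $p\times q$ matrices with vectors by stacking columns. Then $Z=\sum_uX_u$ has covariance $\Sigma$. Let $U_n=\sum_{u\ne v}\ip{X_u}{X_v}_\HS$. The matrices $V_i(t)=h_{ii}\Gamma_i^*(t,t)$ sum to $I_p$. The effect of estimating $\Omega_n$ is described by
\begin{gather*}
b_n=\int_\cT\sum_{i=1}^k\frac{\tr^2[V_i(t)]+\tr[V_i^2(t)]}{n_i}\,dt,\qquad \rho_n=\frac{b_n}{\sigma_n},\\
\mu_n(t)=\sum_u\E\big[|\xi_u(t)|^2X_u(t)\big],\qquad
\gamma_n=\int_\cT\Big|\sum_u\E[\xi_u(t)^{\otimes3}]\otimes e_u\Big|^2dt .
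\end{gather*}
The ratio $\rho_n$ depends only on the design and the covariance functions. The quantities $\mu_n$ and $\gamma_n$ measure skewness, and they vanish for symmetric data. Our conditions are the following.
\begin{enumerate}
\item[C1.] For constants $\nu\in[4,8]$ and $\kappa\ge1$, we have $\|a^\top\xi_u(t)\|_\nu\le\kappa\|a^\top\xi_u(t)\|_2$ for all $u$, $t$ and $a\in\mathbb R^p$.
\item[C2.] $\epsilon_n=p/n_{\min}\to0$.
\item[C3.] Let $w(t)=\max\{1,\|\Omega_n^{1/2}(t)\widehat\Omega_n^{-1}(t)\Omega_n^{1/2}(t)\|_\op\}$ and $m=2\nu/(\nu-4)\in[4,\infty]$. There are a constant $L$ and events $\cE_n$ with $\Pr(\cE_n)\to1$ such that $\|w(t)1_{\cE_n}\|_m\le L$ for all $t$.
\item[C4.] $\Lambda_n=\sigma_n^{-4}\sum_{u,v}\E\ip{X_u}{X_v'}_\HS^4\to0$, where $(X_v')$ is an independent copy of $(X_v)$.
\end{enumerate}
Conditions C1 and C3 bound moments at one time point at a time, so no smoothness of the curves is involved. Section~\ref{ex3} shows that C3 cannot be omitted. Condition C4 is the usual Lyapunov-type condition for a quadratic form. The next result gives simple criteria for C3 and C4.

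\begin{proposition}\label{prop}
\textup{(a)} Let $\nu>4$ and assume C2. Suppose that, for constants $K_0\ge1$ and $\alpha_0\in(0,1]$,
\begin{equation}\label{smallball}
\sup_{x\in\mathbb R}\Pr\big(|a^\top\xi_u(t)-x|\le h\big)\le(K_0h)^{\alpha_0}\quad\text{whenever }h>0\text{ and }\|a^\top\xi_u(t)\|_2=1 .
\end{equation}
Then C3 holds, with $\cE_n$ the whole sample space for large $n$.

\textup{(b)} Under C1, $\Lambda_n\le\kappa^8b_n^2/\sigma_n^4$. If $\|\ip{X_u}f_\HS\|_4\le\kappa\|\ip{X_u}f_\HS\|_2$ for all $u$ and all square integrable $f$, then $\Lambda_n\le\kappa^8/n_{\min}^2$.
\end{proposition}

For instance, let $y_{i1}(t)=\eta_i(t)+\sum_r\varepsilon_{ir}\phi_{ir}(t)$, where $\sum_r|\phi_{ir}(t)|^2<\infty$. Suppose that the scores are independent and standardized, with uniformly bounded densities and $\nu$-th moments for some $\nu>4$. Then C2 implies all four conditions, whatever the functions $\phi_{ir}$ are. Indeed, the moment bounds follow from \eqref{burk} below. Also \eqref{smallball} holds, because a unit-norm linear combination of independent variables with densities at most $K_0$ has density at most $\sqrt2K_0$ \citep{rudelson2015}. This covers all Gaussian data.

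\begin{theorem}\label{thm1}
Assume C1, C3 and $\epsilon_n\le1$. Then $\|\mu_n\|_\HS^2\le\kappa^4b_n$ and $\gamma_n\le\kappa^4b_n$. Under $H_0$,
\[
T_n=p+U_n-2\ip Z{\mu_n}_\HS+\|\mu_n\|_\HS^2+b_n+\gamma_n+R_n,
\]
where, with $\vartheta=(\nu-4)/(2\nu+8)$ and a constant $C$ depending only on $\nu,\kappa,L$,
\begin{equation}\label{rem}
\E\big(|R_n|1_{\cE_n}\big)\le C\Big[\epsilon_n^{1/2}\sigma_n+\epsilon_n^{\vartheta}\big(b_n+\sqrt{\sigma_nb_n}\big)\Big].
\end{equation}
\end{theorem}

The remainder is controlled by $\sigma_n$ and $b_n$, which can be far smaller than the fluctuation of $T_n(t)$ at any single time. This leads to our main result.

\begin{theorem}\label{thm2}
Assume $H_0$ and C1--C4.
\begin{enumerate}
\item[(a)] For a constant $C$ depending only on $\nu,\kappa,L$,
\[
\Kol(T_n,T_0^*)\le C\big(\rho_n^{1/6}+\epsilon_n^{1/6}+\Lambda_n^{1/28}\big)+\Pr(\cE_n^c).
\]
\end{enumerate}
If $\nu>4$, the following also hold.
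\begin{enumerate}
\item[(b)] $\Kol(T_n,T_0^*)\to0$ if and only if $\rho_n\to0$.
\item[(c)] If $\rho_n=O(1)$, then $\Kol(T_n,T_0^\dagger)\to0$, where $T_0^\dagger=\|\cZ-\mu_n\|_\HS^2+b_n+\gamma_n$.
\item[(d)] If $\rho_n\to\infty$, then $(T_n-p)/(b_n+\gamma_n+\|\mu_n\|_\HS^2)\to1$ in probability. For every $\alpha\in(0,1)$, the probability that $T_n$ exceeds the upper $\alpha$-quantile of $T_0^*$ tends to one.
\end{enumerate}
\end{theorem}

\begin{remark}
Since $\sum_i\tr V_i=p$, we have $p^2/n\le b_n\le2p^2/n_{\min}$. Let $d_n=\tr^2(\Sigma)/\tr(\Sigma^2)$ be the effective dimension. If $n=O(n_{\min})$, the criterion in (b) is therefore
\[
p^2d_n=o(n^2).
\]
The criterion applies to each sequence of models satisfying the conditions, and not only to a worst case.
\end{remark}

\begin{remark}
In the setting of \citet{zhu2023}, the laws are fixed, the fourth moments are bounded and $\widehat\Omega_n$ is uniformly consistent. If the $\Gamma_i(t,t)$ are uniformly positive definite, then C1--C3 hold with $\nu=4$. Moreover $b_n=O(1/n)$ and $\sigma_n$ has a positive limit, so C4 follows from Proposition~\ref{prop}(b). Thus (a) recovers the limit obtained there for $T_n$, and adds an error bound.
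\end{remark}

\begin{remark}
At a single time point with fixed $p$, the three bias terms are familiar. The integrand of $b_n$ is essentially the quantity behind the degrees of freedom of \citet{krish2004}. The two skewness measures occur in Edgeworth expansions for Hotelling's and related statistics \citep{kano1995,fujikoshi1997,wakaki2002}. There they are corrections of order $1/n$, whereas in (c) they enter the first-order limit.
\end{remark}

\subsection{Approximations to the Null Distribution}

The failure in Theorem~\ref{thm2} arises because the same observations enter $\widehat M$ and $\widehat\Omega_n$. We separate them in the spirit of the leave-out statistics cited above and of cross-fitting \citep{chern2018}. For calibration we use random signs, as \citet{wang2022} do for an unstudentized two-sample statistic.

Let $\ell=\ell_n$ be a multiple of three with $\ell\to\infty$ and $\ell=o(n_{\min})$. Divide every sample, in a fixed way, into $\ell$ parts whose sizes differ by at most one. Block $a$ consists of the $a$-th parts of all samples, and $\widehat M_a(t)$ is its matrix of group means. Divide the blocks into three folds of $\ell/3$ blocks each. Let $\widehat\Omega_{n,\phi}$ be defined as $\widehat\Omega_n$, but with each $\widehat\Gamma_i$ computed from fold $\phi$ alone. For $a\ne a'$, let $\phi(a,a')$ be the first fold containing neither block, and put
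\[
\delta_{aa'}=\frac1{\ell^2}\int_\cT\tr\big[\widehat M_a(t)^\top H\widehat M_{a'}(t)\,\widehat\Omega_{n,\phi(a,a')}^{-1}(t)\big]dt,\qquad
\widetilde T_n=p+\sum_{a\ne a'}\delta_{aa'} .
\]
Like $T_n$, this statistic is unchanged by $G\to PG$ and by $y_{ij}(t)\to A(t)y_{ij}(t)$, for nonsingular $P$ and $A(t)$.

Fix $B$ and $\alpha\in(0,1)$ such that $\alpha(B+1)$ is an integer. With independent uniform signs $s_a^{(j)}\in\{-1,1\}$, define
\[
\widetilde T_n^{(j)}=p+\sum_{a\ne a'}s_a^{(j)}s_{a'}^{(j)}\delta_{aa'},\qquad
\widehat P_n=\frac{1+\#\{1\le j\le B:\widetilde T_n^{(j)}\ge\widetilde T_n\}}{B+1}.
\]
The test rejects when $\widehat P_n\le\alpha$. Let C3$'$ be the condition that C3 holds for each $\widehat\Omega_{n,\phi}$, with an event $\cE_{n,\phi}$ determined by fold $\phi$. The hypotheses of Proposition~\ref{prop}(a) also imply C3$'$.

\begin{theorem}\label{thm3}
Assume $H_0$, C1, C2, C3$'$ and C4. Then, with no condition on $\rho_n$,
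\[
\Kol(\widetilde T_n,T_0^*)\to0\qquad\text{and}\qquad\Pr(\widehat P_n\le\alpha)\to\alpha .
\]
\end{theorem}

\subsection{Asymptotic Power}

Let $\Theta(t)=\Omega_n^{-1/2}(t)M(t)^\top\widetilde G^\top$. We assume that
\[
\|\Theta\|_\HS^2=\int_\cT\tr\big[M(t)^\top HM(t)\Omega_n^{-1}(t)\big]dt<\infty .
\]

\begin{theorem}\label{thm4}
Assume C1, C2, C3$'$ and C4. If $\|\Theta\|_\HS^2=O(\sigma_n)$, then
\[
\Pr(\widehat P_n\le\alpha)=\Pr\big(\|\cZ+\Theta\|_\HS^2>T_{0,\alpha}^*\big)+o(1),
\]
where $T_{0,\alpha}^*$ is the $\alpha(B+1)$-th largest of $B$ independent copies of $T_0^*$, independent of $\cZ$. If $\|\Theta\|_\HS^2/\sigma_n\to\infty$, then $\Pr(\widehat P_n\le\alpha)\to1$.
\end{theorem}

The probability on the right is the power of the corresponding Monte Carlo test for Gaussian data with known covariance functions. Cross-fitting thus costs no power asymptotically.

\subsection{Numerical Implementation}

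The proofs use only that $dt$ is a probability measure. They therefore apply unchanged when integrals are replaced by averages over a common grid of any resolution, with $\Sigma$ and the bias terms defined on that grid. One admissible number of blocks is $\ell=3\lceil n_{\min}^{1/2}\rceil$. Three $p\times p$ matrices are inverted at each grid point, and $(\delta_{aa'})$ is computed once. Each replicate $\widetilde T_n^{(j)}$ then takes $O(\ell^2)$ operations.

\section{Examples}\label{sec:ex}

\subsection{Example 1: One-Way FMANOVA}

Take $k$ Gaussian samples of equal size, with $p=o(n/k)$ and $\Gamma_i(s,t)=e^{-|s-t|/h}\Gamma_0$. Here $\Gamma_0$ is positive definite and $0<h\le1$. Then $V_i=I_p/k$ and $\Sigma(s,t)=e^{-|s-t|/h}I_{qp}/q$ with $q=k-1$. Hence $b_n=p(p+1)/n$ and $\sigma_n^2\asymp ph/k$. The mixture approximation for $T_n$ is valid if and only if
\[
p^3k=o(n^2h).
\]
For $\widetilde T_n$ it is valid for every sequence $h$.

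\subsection{Example 2: A Noncentral Null Limit}

Let $p=1$, $k=2$, $G=(1,-1)$ and $n_1=n_2=n/2$. Split $\cT$ into $n^3$ equal intervals. On the $l$-th interval put
\[
y_{11}(t)=(1-1/n)^{1/2}\varepsilon_l+n^{-1/2}F .
\]
The $\varepsilon_l$ are centered standard exponential variables, $F$ is standard normal, and all are independent. Let $y_{21}$ have the law of $-y_{11}$. Then $H_0$ and C1--C4 hold with $\nu=8$, and each $X_u$ has the law of $n^{-1/2}y_{11}$.

The operator $\Sigma$ has one eigenvalue asymptotic to $1/n$, with a constant eigenfunction. The squares of its other eigenvalues sum to at most $n^{-3}$. Also $b_n=2/n$, $\mu_n(t)=2(1-1/n)^{3/2}n^{-1/2}$ and $n\gamma_n\to4$. Thus $\rho_n\to2$. By Theorem~\ref{thm2}(c), with $F_0$ standard normal,
\[
n(T_n-1)\xrightarrow{\mathcal L}(F_0-2)^2+5,\qquad\text{whereas}\qquad n(T_0^*-1)\xrightarrow{\mathcal L}F_0^2-1 .
\]
The two limits are not related by any change of location and scale.

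\subsection{Example 3: The Role of Condition C3}\label{ex3}

Again let $p=1$, $k=2$ and $G=(1,-1)$. In both groups, let a curve equal $\varepsilon_l+2^{-l}\upsilon_l$ on $(2^{-l},2^{1-l}]$, $l\ge1$. The $\varepsilon_l$ are uniform signs, the $\upsilon_l$ are uniform on $[-1,1]$, and all are independent. The curves are bounded and have variance at least one. So C1, C2 and C4 hold as $n_{\min}\to\infty$, and $\rho_n\to0$.

Almost surely, there are infinitely many $l$ for which all signs in the first sample are $1$ and all signs in the second are $-1$. On such an interval the sample means differ by at least one, and the sample variances are at most $2\cdot4^{-l}$. The interval therefore contributes at least $2^{l-1}$ to $T_n$. Hence $T_n=\infty$ almost surely, for all sample sizes. In particular, the uniform consistency used by \citet{zhu2023} does not follow from moment conditions alone.

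\section{Concluding Remarks}\label{sec:conc}

We have shown that the single ratio $\rho_n$ decides whether the integrated Lawley--Hotelling statistic follows its $\chi^2$-type mixture, and that cross-fitting removes this restriction. Several questions remain open. The exponents in Theorem~\ref{thm2}(a) are not claimed to be optimal. Parts (b)--(d) need slightly more than four moments, and dimensions proportional to $n_{\min}$ are not covered. Our results concern the exact law of $T_0^*$; the plug-in three-cumulant approximation and the adjustment coefficient of \citet{zhu2023} are not analyzed. Finally, we have not studied the new test numerically. It needs each fold to be large enough to estimate $\Omega_n(t)$ stably, so it is not intended for very small samples.

\appendix
\section{Technical Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We drop the subscript $n$ and often the argument $t$. The sign $\lesssim$ hides constants depending only on $\nu,\kappa,L$, and $\sum^*$ denotes a sum over distinct indices. Let $\Sigma_u$ be the covariance operator of $X_u$. Then $\sum_u\Sigma_u=\Sigma$, $\Sigma_u\preceq\Sigma/n_{\min}$ and $\|\Sigma\|_\op\le\sigma$. We use four standard inequalities.

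For a tuple $\mathbf u$ of at most four distinct subjects, call $f_{\mathbf u}$ \emph{canonical} if it is a function of these subjects that integrates to zero over each one of them. Order the indices, and apply Burkholder's inequality for Hilbert-valued martingales and Minkowski's inequality to each index in turn. For canonical $f_{\mathbf u}$ this gives
\begin{equation}\label{burk}
\Big\|\sum_{\mathbf u}f_{\mathbf u}\Big\|_r^2\lesssim\sum_{\mathbf u}\|f_{\mathbf u}\|_r^2,\qquad2\le r\le8 .
\end{equation}
Next, let $f_{uv}$ be any real function of subjects $u\neq v$, with $\|f_{uv}\|_2\le a_{uv}=a_{vu}$. Only overlapping pairs are correlated, so
\begin{equation}\label{overlap}
\Var\Big(\dsum_{u,v}f_{uv}\Big)\le4\sum_u\Big(\sum_va_{uv}\Big)^2 .
\end{equation}
For random vectors $a_u,a_u'$, pairing with a matrix of unit norm and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{hat}
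\Big|\sum_u\E(a_u'a_u^\top)\Big|^2\le\Big\|\sum_u\E(a_u'a_u'^\top)\Big\|_\op\sum_u\E|a_u|^2 .
\end{equation}
The same holds pathwise, without expectations. Finally, let $F(t)$ be a random symmetric $p\times p$ matrix independent of $(X_u)$ and $(X_v')$, and let $\bar F=I_q\otimes F$. Then
\begin{equation}\label{mult}
\begin{split}
\sum_{u,v}\E\ip{FX_u}{X_v'}_\HS^2&=\iint\E\tr\big[\bar F(s)\Sigma(s,t)\bar F(t)\Sigma(t,s)\big]ds\,dt\\
&\le\iint\tr\big[\Sigma(t,s)\E\{\bar F^2(s)\}\Sigma(s,t)\big]ds\,dt .
\end{split}
\end{equation}
Here we bounded the trace by $\frac12|\bar F(s)\Sigma(s,t)|^2+\frac12|\bar F(t)\Sigma(t,s)|^2$.

\begin{proof}[Proof of Proposition~\ref{prop}]
(a) We use the following form of Theorem 4 of \citet{mourtada2022}. Take $n'$ i.i.d.\ copies of an isotropic vector $x\in\mathbb R^{p'}$ satisfying $\Pr(|a^\top x|\le h)\le(K_1h)^{\alpha_0}$ for all unit $a$ and all $h>0$. There are $c,C>0$, depending only on $K_1$ and $\alpha_0$, with the following property. If $p'\le cn'$ and $0<h<1$, then the smallest eigenvalue of the empirical second moment matrix is at most $h$ with probability at most $(Ch)^{cn'}$.

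Fix $t$. In group $i$, or in its part in one fold, form $(\xi_u-\xi_v)/\sqrt2$ over a maximal set of disjoint pairs. The sample covariance matrix dominates half the empirical second moment matrix of these differences. After standardization on the range of $V_i$, the differences satisfy the above hypothesis with $K_1=\sqrt2K_0$. Hence the estimator $\widehat\Omega$ in question satisfies
\[
\Omega^{-1/2}\widehat\Omega\Omega^{-1/2}\succeq\sum_i\varrho_iV_i,\qquad\Pr(\varrho_i\le h)\le(C_1h)^{c_1n_{\min}},
\]
for constants $c_1>0$, $C_1\ge1$ and all large $n$. For a unit vector $a$, the weights $a^\top V_ia\le\tr V_i$ sum to one. Jensen's inequality gives
\[
w\le2C_1+\sum_i\tr(V_i)\,\varrho_i^{-1}1\{\varrho_i^{-1}>2C_1\}.
\]
Once $c_1n_{\min}\ge2m$, integrating the tail bound gives $\|w\|_m\le2C_1+4C_1p\,2^{-c_1n_{\min}/m}$. This is bounded, which proves C3 and C3$'$.

(b) By C1 and Jensen's inequality, $\sum_u\E\|X_u\|_\HS^4\le\kappa^4\int\sum_u(\E|\xi_u|^2)^2dt\le\kappa^4b$. This gives the first bound. Under the second hypothesis,
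\[
\E\ip{X_u}{X_v'}_\HS^4\le\kappa^4\E\ip{X_u}{\Sigma_vX_u}_\HS^2\le\kappa^8\tr^2(\Sigma_u\Sigma_v).
\]
The numbers $\tr(\Sigma_u\Sigma_v)$ sum to $\sigma^2$, and each is at most $\sigma^2/n_{\min}^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
At a fixed time put
\[
C_u=\E\xi_u\xi_u^\top,\qquad c_u=\tr C_u,\qquad c_{uv}=\tr(C_uC_v),\qquad\beta=\sum_uc_u^2 .
\]
In group $i$ we have $C_u=V_i/n_i$. Hence $\sum_uC_u=I$, $c_u\le\epsilon$, $\sum_vc_{uv}=c_u$ and $c_{uv}\le\epsilon c_u$. Also $b=\int\sum_u(c_u^2+c_{uu})dt\ge\int\beta\,dt$. If numbers $a_u\ge0$ are constant within groups, then
\begin{equation}\label{group}
\sum_ua_u^2\le\epsilon\Big(\sum_ua_u\Big)^2 .
\end{equation}
By C1 and Minkowski's inequality, $\|F\xi_u\|_\nu\le\kappa\|F\xi_u\|_2$ for every nonrandom matrix $F$. Consequently, for $u\neq v$,
\begin{equation}\label{mom}
\|\xi_u\|_\nu^2\le\kappa^2c_u,\qquad\|\xi_u^\top\xi_v\|_\nu^2\le\kappa^4c_{uv},\qquad\E(|\xi_u|^2\xi_u\xi_u^\top)\preceq\kappa^4c_uC_u .
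\end{equation}
Let $\gamma(t)$ be the integrand of $\gamma_n$. By \eqref{hat} with $a_u'=\xi_u$, both $|\mu(t)|^2$ and $\gamma(t)$ are at most $\sum_u\E|\xi_u|^4\le\kappa^4\beta$. This proves the first assertion.

\smallskip
\emph{An exact identity.} Let $k_{uv}=1/(n_i-1)$ if $u\ne v$ both lie in group $i$, and $k_{uv}=0$ otherwise. Thus $\sum_vk_{uv}=1$ and $k_{uv}\le2\epsilon$. Define
\[
J_u=\xi_u\xi_u^\top-C_u,\qquad J=\sum_uJ_u,\qquad K=\dsum_{u,v}k_{uv}\xi_u\xi_v^\top,\qquad Q=\dsum_{u,v}X_uX_v^\top .
\]
Then $\Omega^{-1/2}\widehat\Omega\Omega^{-1/2}=I+\Delta$ with $\Delta=J-K$, and $ZZ^\top=I+J+Q$. The inverse $W=(I+\Delta)^{-1}$ satisfies $W=I-\Delta+\Delta W\Delta$. Under $H_0$ we have $T_n(t)=\tr(ZZ^\top W)$, so
\begin{equation}\label{ident}
T_n(t)=p+\tr Q+\tr K+\ip JK-\ip QJ+\ip QK-|J|^2+|W^{1/2}\Delta Z|^2 .
\end{equation}
Note that $\int\tr Q\,dt=U_n$.

\smallskip
\emph{Truncation.} Put $\tau=\epsilon^{-4/(\nu+4)}\ge1$ and $\omega=\epsilon^\vartheta$, so that $\omega=\tau\sqrt\epsilon=\tau^{-(\nu-4)/8}\le1$. Put $r=4\nu/(\nu+4)\in[2,\nu/2]$. Then
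\begin{equation}\label{exps}
\frac1r+\frac1{2m}=\frac12,\qquad\frac1m+\frac2\nu=\frac12 .
\end{equation}
Let $\chi_u=1\{|\xi_u|^2\le\tau c_u\}$ and $\chi_u'=1-\chi_u$. Since $\E\chi_u'\lesssim\tau^{-\nu/2}$, H\"older's inequality gives, for every random $F$,
\begin{equation}\label{tail}
\|\chi_u'F\|_r\lesssim\omega\|F\|_{\nu/2};\qquad\text{in particular}\quad\sum_u\E\chi_u'|\xi_u|^4\lesssim\omega^2\beta .
\end{equation}
Define
\[
N_u=\chi_u\xi_u\xi_u^\top-\E(\chi_u\xi_u\xi_u^\top),\qquad N=\sum_uN_u,\qquad Y=\dsum_{u,v}N_uX_v,\qquad A=\mu+Y .
\]
By \eqref{mom},
\begin{equation}\label{sq}
\sum_u\E J_u^2\ \text{ and }\ \Pi=\sum_u\E N_u^2\ \text{ have operator norm }\lesssim\epsilon\text{ and trace }\lesssim\beta .
\end{equation}
By \eqref{mom} and \eqref{tail}, for $u\ne v$,
\begin{equation}\label{NX}
\|N_uX_v\|_r^2\lesssim c_uc_{uv},\quad\|N_uX_v\|_\nu^2\lesssim\tau c_uc_{uv},\quad\|(J_u-N_u)X_v\|_r^2\lesssim\omega^2c_uc_{uv}.
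\end{equation}
As $\sum_{u,v}c_uc_{uv}=\beta$, \eqref{burk} gives $\|A\|_r^2\lesssim\beta$ and $\|A\|_\nu^2\lesssim\tau\beta$.

Call a process $F(t)$ \emph{negligible} if $\E(|\int F\,dt|1_\cE)$ obeys the bound \eqref{rem}. Write $F\approx F'$ if $F-F'$ is negligible. Each of the following is sufficient for $F$ to be negligible.
\begin{enumerate}
\item[(N1)] $\E(|F(t)|1_\cE)\lesssim\omega\beta(t)$ for all $t$.
\item[(N2)] $F=\sum^*_{\mathbf u,v}a_{\mathbf uv}\ip{f_{\mathbf u}}{X_v}$, where the $a_{\mathbf uv}$ are bounded constants and the $f_{\mathbf u}(t)$ are canonical with $\sum_{\mathbf u}\|f_{\mathbf u}(t)\|_2^2\lesssim\omega^2\beta(t)$. A single nonrandom $f$ is allowed.
\end{enumerate}
For (N2), use \eqref{burk} and $\sum_v\E\ip f{X_v}_\HS^2\le\sigma\|f\|_\HS^2$ to get $\|\int F\,dt\|_2^2\lesssim\omega^2\sigma b$. We now treat the terms of \eqref{ident}.

\smallskip
\emph{Step 1: $|W^{1/2}\Delta Z|^2\approx|W^{1/2}A|^2$.} Consider the seminorm $[F]=\|1_\cE W^{1/2}F\|_2$. By C3 and \eqref{exps}, $[F]\lesssim\|F\|_r$, so $[A]^2\lesssim\beta$. By (N1) it suffices to prove $[\Delta Z-A]^2\lesssim\omega^2\beta$. We have
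\begin{equation}\label{split}
\begin{split}
\Delta Z-A={}&\dsum_{u,v}(J_u-N_u)X_v-\sum_uC_uX_u+\sum_u\big\{\chi_u|\xi_u|^2X_u-\E(\chi_u|\xi_u|^2X_u)\big\}\\
&-\sum_u\E(\chi_u'|\xi_u|^2X_u)-KZ+\sum_u\chi_u'|\xi_u|^2X_u .
\end{split}
\end{equation}
By \eqref{burk}, the first three sums have squared $L^r$ norms $\lesssim\omega^2\beta$, $\epsilon\beta$ and $\tau\epsilon\beta$, respectively. The fourth has squared norm $\lesssim\omega^2\beta$, by \eqref{hat} and \eqref{tail}.

Let $P_u$ be a matrix function of $\xi_u$, the same function within each group, with $\|P_u\|_\op\le2|\xi_u|^2$. Then
\begin{equation}\label{P}
\dsum_{u,v}k_{uv}P_uX_v=\dsum_{u,v}k_{uv}(P_u-\E P_u)X_v+\sum_v(\E P_v)X_v .
\end{equation}
The terms on the right are canonical, and their squared $L^r$ norms sum to $\lesssim\sum_uc_u^3\le\epsilon\beta$. With $P_u=|\xi_u|^2I+\xi_u\xi_u^\top$,
\begin{equation}\label{KZ}
KZ=\dsum_{u,v}k_{uv}P_uX_v+\dsum_{u,v,z}k_{uv}\xi_u\xi_v^\top X_z .
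\end{equation}
The terms of the last sum are canonical, and their squared $L^r$ norms sum to $\lesssim\sum k_{uv}^2c_uc_{vz}\lesssim\epsilon\beta$. Hence $[KZ]^2\lesssim\epsilon\beta$.

The last sum in \eqref{split} need not be square integrable, so here we use self-normalization. Let $\widehat\xi_u=\xi_u-\sum_vk_{uv}\xi_v$. This is $n_i/(n_i-1)$ times the residual of $\xi_u$ from its group mean. Therefore $\sum_u\widehat\xi_u\widehat\xi_u^\top\preceq2(I+\Delta)$. Write
\[
\sum_u\chi_u'|\xi_u|^2X_u=\sum_u\widehat\xi_u\,(\chi_u'|\xi_u|^2e_u)^\top+\dsum_{u,v}k_{uv}\chi_u'|\xi_u|^2X_v .
\]
Apply the pathwise form of \eqref{hat} with $a_u'=W^{1/2}\widehat\xi_u$. The first sum then has squared seminorm at most $2\sum_u\E\chi_u'|\xi_u|^4\lesssim\omega^2\beta$. The second has the form \eqref{P}. This completes Step 1.

\smallskip
\emph{Step 2: $|W^{1/2}A|^2\approx|A|^2$.} Put $Y_{uv}=N_uX_v+N_vX_u$ and $Y_u=\sum_{v\ne u}Y_{uv}$. By \eqref{burk} and \eqref{NX}, $\sum_u\|Y_u\|_4^2\lesssim\tau\beta$. We have $JA=F_1+\sum_u\xi_u\xi_u^\top Y_u$, where
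\[
F_1=\sum_uJ_u\mu+\dsum_{u,v,z}J_uN_vX_z-\sum_uC_uY_u .
\]
Since $\sum_uC_u=I$, we have $|\sum_uC_uY_u|^2\le\sum_u|C_u^{1/2}Y_u|^2\le\epsilon\sum_u|Y_u|^2$. Together with \eqref{burk} and \eqref{sq}, this gives $\|F_1\|_2^2\lesssim\epsilon\tau\beta$. The variable $F_2=(\sum_u|Y_u^\top\xi_u|^2)^{1/2}$ satisfies
\[
\|F_2\|_2^2\le\sum_u\|\xi_u\|_4^2\|Y_u\|_4^2\lesssim\epsilon\tau\beta .
\]
Further, with inner sums over group $i$,
\begin{equation}\label{zeta}
\zeta:=\|K\|_\op\le\sum_i\frac{|\sum_{u}\xi_u|^2+\sum_{u}|\xi_u|^2}{n_i-1},\qquad\|\zeta\|_{\nu/2}\lesssim\sum_i\frac{\tr V_i}{n_i}\le\epsilon .
\end{equation}
Because $\sum_u\xi_u\xi_u^\top=I+\Delta+K$, the pathwise form of \eqref{hat} gives $|W^{1/2}\sum_u\xi_u\xi_u^\top Y_u|\le(1+w\zeta)^{1/2}F_2$. As $W-I=-W\Delta$,
\[
\big||W^{1/2}A|^2-|A|^2\big|\le|W^{1/2}A|\,|W^{1/2}\Delta A|\le w|A|\big\{|F_1|+\zeta|A|+(1+\zeta)^{1/2}F_2\big\}.
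\]
Apply H\"older's inequality with $w1_\cE\in L^m$, $A\in L^\nu$, $\zeta\in L^{\nu/2}$ and $F_1,F_2\in L^2$, as \eqref{exps} permits. The expectation on $\cE$ is $\lesssim\tau\sqrt\epsilon\,\beta=\omega\beta$, so (N1) applies.

\smallskip
\emph{Step 3: $|A|^2-|J|^2\approx|\mu|^2+\gamma(t)$.} By \eqref{tail}, $\|J-N\|_2^2\lesssim\omega^2\beta$. With \eqref{sq} this gives $|J|^2\approx|N|^2$. The process $\ip\mu Y=\sum^*\ip{N_u\mu}{X_v}$ is negligible by (N2) and \eqref{sq}. It remains to show that $|Y|^2\approx|N|^2+\gamma(t)$. Expand
\begin{equation}\label{Y2}
|Y|^2=\dsum_{u,v,u',v'}\ip{N_uN_{u'}X_{v'}}{X_v}+\dsum_{u,v,z}\ip{Y_{uv}}{Y_{uz}}+\sum_{u<v}|Y_{uv}|^2 .
\end{equation}
The first sum is negligible by (N2), since $\sum^*\|N_uN_{u'}X_{v'}\|_2^2\lesssim\epsilon\beta$ by \eqref{sq} and \eqref{NX}.

Put $d_{uv}=(c_u+c_v)c_{uv}$ for all $u,v$. By \eqref{NX} and \eqref{group},
\begin{equation}\label{d}
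\|Y_{uv}\|_4^2\lesssim\tau d_{uv},\qquad\tau^2\sum_u\Big(\sum_vd_{uv}\Big)^2\le4\omega^2\beta^2 .
\end{equation}
Let a tilde denote an independent copy of subject $u$, and let $\widetilde\E$ integrate over this copy. For $v\ne z$ and every $u$, define
\[
\varphi_{uvz}=\widetilde\E\ip{\widetilde N_uX_v+N_v\widetilde X_u}{\widetilde N_uX_z+N_z\widetilde X_u}.
\]
This is canonical in $(v,z)$. For distinct indices, $\ip{Y_{uv}}{Y_{uz}}-\varphi_{uvz}$ is canonical in $(u,v,z)$. Both have second moment $\lesssim\tau^2d_{uv}d_{uz}$. By \eqref{burk}, \eqref{d} and (N1), we may replace each term of the second sum in \eqref{Y2} by $\varphi_{uvz}$, and then add the terms with $u\in\{v,z\}$. Using $\sum_uC_u=I$, the result is
\[
\dsum_{v,z}\sum_u\varphi_{uvz}=\dsum_{v,z}\ip{N_v}{N_z}+\dsum_{v,z}\ip{\Pi X_z+2f_z}{X_v},\qquad
f_z=\sum_u\widetilde\E\big[\widetilde\chi_u(\widetilde\xi_u^\top N_z\widetilde\xi_u)\widetilde X_u\big].
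\]
Here $\sum_z\|\Pi X_z\|_2^2=\tr\Pi^2\lesssim\epsilon\beta$. The $f_z$ are centered, and \eqref{hat} and \eqref{mom} give
\[
\sum_z\|f_z\|_2^2\le\sum_{u,z}\E(\widetilde\xi_u^\top\xi_z)^4\lesssim\sum_{u,z}c_{uz}^2\le\epsilon\beta .
\]
So by (N2) the second sum in \eqref{Y2} is $\approx|N|^2-\sum_u|N_u|^2$. Moreover,
\[
\Var\Big(\sum_u|N_u|^2\Big)\lesssim\tau^2\sum_uc_u^4\le\omega^2\beta^2
\]
by \eqref{group}. That second sum is therefore $\approx|N|^2-\tr\Pi$.

By \eqref{overlap} and \eqref{d}, the third sum in \eqref{Y2} may be replaced by its mean. With $\mathsf t_u=\E(\chi_u\xi_u^{\otimes3})\otimes e_u$, this mean is
\[
\dsum_{u,v}\big\{\tr(C_v\E N_u^2)+\ip{\mathsf t_u}{\mathsf t_v}\big\}=\tr\Pi+\Big|\sum_u\mathsf t_u\Big|^2+O(\epsilon\beta),
\]
because each diagonal term is $O(c_u^3)$. By \eqref{hat} and \eqref{tail}, $|\sum_u\mathsf t_u|^2=\gamma(t)+O(\omega\beta)$. Adding the three sums completes Step 3.

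\smallskip
\emph{Step 4: $\ip QJ\approx2\ip Z\mu$.} We have
\[
\ip QJ=\dsum_{u,v,z}\ip{J_zX_u}{X_v}+2\dsum_{u,v}\ip{J_uX_u}{X_v}.
\]
By \eqref{burk}, \eqref{mult} and \eqref{sq}, the integral of the first sum has second moment $\lesssim\epsilon\sigma^2$. So that sum is negligible.

For the second sum, let $\psi_u=1\{|\xi_u|\le1\}$ and $\psi_u'=1-\psi_u$. By \eqref{tail},
\begin{equation}\label{six}
\sum_u\E\big(\psi_u|\xi_u|^6+\psi_u'|\xi_u|^4\big)\le\sum_u\E\big(\tau\epsilon|\xi_u|^4+\chi_u'|\xi_u|^4\big)\lesssim\omega^2\beta .
\end{equation}
Write $J_uX_u=f_u+\psi_u'|\xi_u|^2X_u+\mu_u$, where now
\[
\mu_u=\E(\psi_u|\xi_u|^2X_u),\qquad f_u=\psi_u|\xi_u|^2X_u-\mu_u-C_uX_u .
\]
The contribution of $f_u$ is negligible by (N2) and \eqref{six}. Given $\xi_u$, the variable $\ip{X_u}{Z-X_u}$ has second moment at most $|\xi_u|^2$. So the contribution of the middle term has $L^1$ norm at most $\sum_u\E\psi_u'|\xi_u|^3\lesssim\omega^2\beta$, and (N1) applies. Finally,
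\[
\dsum_{u,v}\ip{\mu_u}{X_v}=\ip\mu Z+\Big\langle\sum_u\mu_u-\mu,Z\Big\rangle-\sum_u\ip{\mu_u}{X_u}.
\]
By \eqref{hat} and \eqref{six}, $|\sum_u\mu_u-\mu|^2+\sum_u|\mu_u|^2\lesssim\omega^2\beta$. The integrals of the last two terms thus have second moments $\lesssim\omega^2\sigma b$.

\smallskip
\emph{Step 5: the terms containing $K$.} By \eqref{burk}, $\|K\|_2^2\lesssim\epsilon\beta$, so $\ip JK\approx0$. Also $\int\tr K\,dt=\sum^*k_{uv}\ip{X_u}{X_v}_\HS$ has second moment $\lesssim\epsilon^2\sigma^2$, so $\tr K\approx0$. Sorting terms by their common indices, with $P_u$ as in \eqref{KZ}, gives
\[
\begin{split}
\ip QK={}&\dsum_{u,v,z,z'}k_{uv}\ip{\xi_u\xi_v^\top X_z}{X_{z'}}+2\dsum_{u,v,z}k_{uv}\ip{P_uX_v}{X_z}\\
&+\dsum_{u,v}k_{uv}\big\{|\xi_u|^2|\xi_v|^2+(\xi_u^\top\xi_v)^2\big\}.
\end{split}
\]
The first sum is negligible by (N2) and the bound following \eqref{KZ}. The second sum equals
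\[
\dsum_{u,v,z}k_{uv}\ip{(P_u-\E P_u)X_v}{X_z}+\dsum_{v,z}(1-k_{zv})\ip{(\E P_v)X_v}{X_z}.
\]
It is negligible by (N2) and the bound following \eqref{P}. The third has mean $\sum_u(c_u^2+c_{uu})$. By \eqref{overlap} and \eqref{group}, its variance is $\lesssim\sum_uc_u^4\le\epsilon\beta^2$. Hence $\ip QK\approx\sum_u(c_u^2+c_{uu})$, whose integral is $b$.

Inserting Steps 1--5 into \eqref{ident} and integrating proves the theorem.
\end{proof}

The following lemma is a Hilbert-space version of the invariance principle for multilinear forms \citep{rotar1979}; see \citet{wang2022} for a related use. Let $\cX_u$ be independent centered Gaussian elements with covariances $\Sigma_u$, and take $\cZ=\sum_u\cX_u$.

We also need the inequality of \citet{carbery2001}: a nonzero polynomial $P$ of degree at most two in a Gaussian vector satisfies $\Pr(|P|\le h\|P\|_2)\le C\sqrt h$, with $C$ absolute. It extends to $L^2$ limits of such polynomials. Since $\Var\|\cZ+f\|_\HS^2\ge2\sigma^2$, it gives, for every nonrandom $f$,
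\begin{equation}\label{CW}
\sup_x\Pr\big(\big|\|\cZ+f\|_\HS^2-x\big|\le h\sigma\big)\le C\sqrt h .
\end{equation}

\begin{lemma}\label{lem}
Assume C1, and fix $c_0>0$ and an integer $B\ge0$. The constants $C$ below depend only on $c_0$ and $B$.

\textup{(a)} For $0\le j\le B$, let $S_j(X)=\sum^*a_{uv}^{(j)}\ip{X_u}{X_v}_\HS+\sum_u\ip{X_u}{f_j}_\HS$. Here the $a_{uv}^{(j)}=a_{vu}^{(j)}\in[-1,1]$ and the $f_j$ are nonrandom, and $\|f_j\|_\HS^2\le c_0\sigma$. Put $S=(S_0,\ldots,S_B)$. If $\Lambda\le1$, then for every smooth bounded $\Psi$ with bounded derivatives,
\[
\big|\E\Psi(S(X)/\sigma)-\E\Psi(S(\cX)/\sigma)\big|\le C\|\Psi'''\|_\infty\Lambda^{1/4}.
\]

\textup{(b)} Let $T=p+U_n+2\ip Zf_\HS+\|f\|_\HS^2+R$, with $f$ nonrandom and $\|f\|_\HS^2\le c_0\sigma$. For all $h>0$,
\[
\Kol(T,\|\cZ+f\|_\HS^2)\le\Pr(|R|>h\sigma)+C\big(h^{1/2}+h^{-3}\Lambda^{1/4}+h^{-1}n_{\min}^{-1/2}\big).
\]
\end{lemma}

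\begin{proof}
(a) The tensor $\sum_u\E X_u^{\otimes4}$ has Hilbert norm $\sigma^2\Lambda^{1/2}$. By Wick's formula and Jensen's inequality, its Gaussian counterpart has norm at most $3\{\sum_{u,v}\tr^2(\Sigma_u\Sigma_v)\}^{1/2}\le3\sigma^2\Lambda^{1/2}$. Let $\mathsf T$ be the sum of these two tensors.

Replace $X_u$ by $\cX_u$ one index at a time. At step $u$, the part of $S_j$ involving subject $u$ is
\[
L_u=\Big\langle H_u,\ f_j+2\sum_{v\ne u}a_{uv}^{(j)}H_v\Big\rangle_\HS,\qquad H_v\in\{X_v,\cX_v\}.
\]
The Taylor terms of order at most two have the same expectation for both choices of $H_u$. In the sums below we include both choices. We have $\sum_u\E L_u^2\le C\sigma^2$. Conditioning on $H_u$ gives
\[
\E L_u^4\le C\Big\{\E\ip{H_u}{f_j}_\HS^4+\E\ip{H_u}{\Sigma H_u}_\HS^2+\sum_{v\ne u}\E\ip{H_u}{H_v}_\HS^4\Big\}.
\]
Therefore
\[
\sum_u\E L_u^4\le C\ip{\mathsf T}{f_j^{\otimes4}+\Sigma\otimes\Sigma+\mathsf T}\le C\sigma^4\Lambda^{1/2}.
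\]
The Cauchy--Schwarz inequality gives $\sum_u\E|L_u|^3\le C\sigma^3\Lambda^{1/4}$, which bounds the Taylor remainders.

(b) We may assume $h\le1$ and $\Lambda\le1$. Replacing $X$ by $\cX$ turns $T-R$ into $\|\cZ+f\|_\HS^2-(\sum_u\|\cX_u\|_\HS^2-p)$. The term in parentheses is centered, with variance $2\sum_u\tr\Sigma_u^2\le2\sigma^2/n_{\min}$. Apply (a) to smooth approximations of indicators of half-lines, with transition width $h$. Markov's inequality and \eqref{CW} then give the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Note that $\E U_n^2\le2\sigma^2$ and $\E\ip Z\mu_\HS^2\lesssim\sigma b$.

(a) We may assume $\rho\le1$ and $\epsilon\le1$. Theorem~\ref{thm1} gives $\E(|T_n-p-U_n|1_\cE)\lesssim\sigma(\epsilon+\rho)^{1/2}$. Apply Lemma~\ref{lem}(b) with $f=0$ and $h=\max\{(\epsilon+\rho)^{1/3},\Lambda^{1/14}\}$.

Now let $\nu>4$. Then $\vartheta>0$, and so $R_n=o_P(\sigma+b)$.

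(c) Here $\|\mu\|_\HS^2=O(\sigma)$ and $R_n=o_P(\sigma)$. Apply Lemma~\ref{lem}(b) to $T_n-b_n-\gamma_n$ with $f=-\mu$. Let $n\to\infty$ and then $h\to0$.

(d) All the random terms in the expansion of Theorem~\ref{thm1} are $o_P(b)$, which gives the first claim. By Chebyshev's inequality, the quantile of $T_0^*$ is $p+O(\sigma)=p+o(b)$, which gives the second.

(b) Sufficiency follows from (a). If $\rho_n\not\to0$, pass to a subsequence along which $\rho_n\to\rho_0\in(0,\infty]$. If $\rho_0=\infty$, then (d) shows that $\Kol(T_n,T_0^*)\not\to0$. If $\rho_0<\infty$, then $(T_0^\dagger-p)/\sigma$ and $(T_0^*-p)/\sigma$ are bounded in $L^2$, and their means differ by at least $\rho_n$. Integrating the difference of their distribution functions gives
\[
\rho_n\le2x\Kol(T_0^\dagger,T_0^*)+C/x\qquad\text{for all }x>0,
\]
with $C$ free of $n$ and $x$. Hence $\Kol(T_0^\dagger,T_0^*)$ stays away from zero. By (c), so does $\Kol(T_n,T_0^*)$.
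\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm3} and~\ref{thm4}]
Write $\Omega^{-1/2}\widehat\Omega_\phi\Omega^{-1/2}=I+\Delta_\phi$, and define $W_\phi$ and $w_\phi$ accordingly. The matrix $\Delta_\phi$ has the same form as $J-K$, computed within fold $\phi$, with group weights that tend uniformly to three. For a unit vector $x$, the bounds \eqref{sq} and \eqref{zeta} thus give $\|\Delta_\phi x\|_2^2\lesssim\epsilon$. Also
\[
|(W_\phi-I)x|^2\le w_\phi^2\min(1,|\Delta_\phi x|)^2\le w_\phi^2|\Delta_\phi x| .
\]
Since $m\ge4$, the matrix $F_\phi=(W_\phi-I)1_{\cE_\phi}$ satisfies
\begin{equation}\label{F}
\sup_t\|\E F_\phi^2(t)\|_\op\lesssim\sqrt\epsilon .
\end{equation}

Let $n_{ia}$ be the size of part $a$ of sample $i$. For $u$ in that part put $\pi_u=n_i/(\ell n_{ia})$, so that $\max_u|\pi_u-1|\to0$. Let $Z_a$ be the sum of $\pi_uX_u$ over block $a$. Then
\[
\delta_{aa'}=\ip{Z_a+\Theta/\ell}{W_{\phi(a,a')}(Z_{a'}+\Theta/\ell)}_\HS .
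\]
Fix signs $s_1,\ldots,s_\ell$ with average $\bar s$, and let $s_u$ be the sign of the block containing $u$. We replace $W_\phi$ by $I$ in $\sum_{a\ne a'}s_as_{a'}\delta_{aa'}$, one fold at a time. The blocks paired with $W_\phi$ are independent of fold $\phi$, so we may condition on that fold. On $\cE_\phi$, the error has three parts.
\begin{itemize}
\item The part quadratic in the $X_u$ has second moment $\lesssim\sqrt\epsilon\,\sigma^2$, by \eqref{burk}, \eqref{mult} and \eqref{F}.
\item The linear part has second moment $\lesssim\sigma\E\|F_\phi\Theta\|_\HS^2\lesssim\sqrt\epsilon\,\sigma\|\Theta\|_\HS^2$.
\item The remaining part is bounded by $\|\Theta\|_\HS\|F_\phi\Theta\|_\HS$, whose second moment is $\lesssim\sqrt\epsilon\,\|\Theta\|_\HS^4$.
\end{itemize}
Next we replace the $\pi_u$ by one, and we add the pairs $u\ne v$ lying in a common block. The sum of $\Sigma_u$ over a block is at most $2\Sigma/\ell$, so the added pairs have total variance at most $8\sigma^2/\ell$. Uniformly in the signs, we obtain
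\begin{equation}\label{signs}
\sum_{a\ne a'}s_as_{a'}\delta_{aa'}=\dsum_{u,v}s_us_v\ip{X_u}{X_v}_\HS+2\bar s\sum_us_u\ip{X_u}\Theta_\HS+\bar s^2\|\Theta\|_\HS^2+o_P(\sigma+\|\Theta\|_\HS^2).
\end{equation}
Put $s^{(0)}_a=1$, so that $\widetilde T_n^{(0)}=\widetilde T_n$. Under $H_0$, \eqref{signs} and Lemma~\ref{lem}(b) give $\Kol(\widetilde T_n,T_0^*)\to0$.

For $j\ge1$ we have $\bar s^{(j)}=o_P(1)$. If $\|\Theta\|_\HS^2/\sigma\to\infty$, then $(\widetilde T_n^{(j)}-p)/\|\Theta\|_\HS^2$ tends in probability to one for $j=0$, and to zero for $j\ge1$. So the power tends to one.

Now let $\|\Theta\|_\HS^2=O(\sigma)$, and condition on the signs. Put $\cZ^{(j)}=\sum_us_u^{(j)}\cX_u$. We use \eqref{signs}, Lemma~\ref{lem}(a) and $\sum_u\|\cX_u\|_\HS^2=p+o_P(\sigma)$. After centering by $p$ and scaling by $\sigma$, they show that $(\widetilde T_n^{(j)})_{0\le j\le B}$ has the same weak limits along subsequences as the tight vector
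\[
\big(\|\cZ^{(0)}+\Theta\|_\HS^2,\ \|\cZ^{(1)}\|_\HS^2,\ldots,\|\cZ^{(B)}\|_\HS^2\big).
\]

It remains to make these components independent. Let $R_i$ be the Gram matrix of the $B+1$ vectors $n_i^{-1/2}(s_u^{(j)})$, with $u$ ranging over group $i$. Its entries are $\ell^{-1}\sum_as_a^{(j)}s_a^{(j')}+O(\ell/n_{\min})$. Hence $\iota=\max_i\|R_i^{1/2}-I\|_\op=o_P(1)$. Given the signs, we may represent
\[
\cZ^{(j)}=\sum_i\sum_{j'}(R_i^{1/2})_{jj'}\cZ_{ij'},
\]
where the $\cZ_{ij'}$ are independent centered Gaussian elements with covariances $g_ig_i^\top\otimes\Gamma_i^*$. The elements $\cZ_j=\sum_i\cZ_{ij}$ are independent copies of $\cZ$.

Put $D_\pm=\cZ^{(j)}\pm\cZ_j$. Then $\Cov D_-\preceq\iota^2\Sigma$ and $\Cov D_+\preceq4\Sigma$. The difference $\|\cZ^{(j)}\|_\HS^2-\|\cZ_j\|_\HS^2=\ip{D_-}{D_+}_\HS$ has mean zero. By Wick's formula and the Cauchy--Schwarz inequality, its variance is at most $2\tr(\Cov D_-\Cov D_+)\le8\iota^2\sigma^2$. Likewise $\ip{D_-}\Theta_\HS=o_P(\sigma)$. We may therefore replace each $\cZ^{(j)}$ by $\cZ_j$.

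Every subsequential limit thus has independent components, and these have continuous distribution functions by \eqref{CW}. So ties have probability zero in the limit. The event $\widehat P_n\le\alpha$ says that $\widetilde T_n^{(0)}$ exceeds the $\alpha(B+1)$-th largest of the other $B$ components. This gives the power formula of Theorem~\ref{thm4}. For $\Theta=0$, the probability in that formula equals $\alpha$ by exchangeability, which completes the proof of Theorem~\ref{thm3}.
\end{proof}

\end{document}
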